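\documentclass[12pt]{amsart}

\usepackage{amsfonts,amsmath,amssymb}
\usepackage{enumitem}
\usepackage{fullpage}

\allowdisplaybreaks
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]

\newcommand{\dE}{\mathbb{E}}
\newcommand{\dP}{\mathbb{P}}
\newcommand{\dR}{\mathbb{R}}
\newcommand{\dZ}{\mathbb{Z}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\de}{\mathrm{e}}
\newcommand{\di}{\mathrm{i}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\veps}{\varepsilon}
\newcommand{\hsp}{\hspace{0.5cm}}
\newcommand{\Cov}{\textnormal{Cov}}
\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}

\begin{document}

\title[Tails of RCAR processes with dependent coefficients]
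{Regularly varying tails for autoregressive processes with serially dependent random coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study an RCAR$(p)$ process whose coefficients are the sum of a stationary sequence and of an independent finite moving average of a noise having a density. Under moment conditions of all orders, but with no Markov, mixing or ergodicity assumption, we prove that the marginal tail is regularly varying as soon as the moment Lyapunov function exists and changes sign. For Gaussian coefficients with a negative Lyapunov exponent and a spectral density bounded away from zero, the tail is regularly varying with a positive index if this density is continuous, and slowly varying if it is unbounded. Long memory then leaves no finite moment. An example with summable correlations shows that regular variation cannot be improved into the pure power law of Kesten's theorem.
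\end{abstract}

\maketitle

\section{Introduction and Motivations}
\label{SecIntro}

A random coefficient autoregressive process of order $p$, or RCAR$(p)$, is a solution of
\begin{equation}
\label{RCAR}
X_{t} = \sum_{k=1}^{p} A_{k,\, t}\, X_{t-k} + \veps_{t}
\end{equation}
where the random vectors $A_t = (A_{1,\, t}, \hdots, A_{p,\, t})^{T}$ are independent of the noise $(\veps_t)$. In the classical theory, see Nicholls and Quinn \cite{NQ82}, they are also i.i.d. A well-known feature of that model is that light-tailed inputs produce a heavy-tailed output. By the theorem of Kesten \cite{Kesten73} and Goldie \cite{Goldie91}, adapted to \eqref{RCAR} by Kl\"uppelberg and Pergamenchtchikov \cite{KP04}, suitable non-degeneracy conditions imply that $\dP(\vert X_0 \vert > x) \sim C\, x^{-\kappa}$. Here $\kappa$ is the positive zero of the moment Lyapunov function
\begin{equation}
\label{Lam}
\Lambda(s) = \lim_{n\, \rightarrow\, +\infty} \frac{1}{n} \ln \dE[\Vert M_n \cdots M_1 \Vert^{s}]
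\end{equation}
and $M_t$ is the companion matrix of $A_t$. The book \cite{BDM16} gives a full account. The index $\kappa$ decides which moments exist, and therefore whether the usual least squares theory applies.

Pro\"ia and Soltane \cite{PS18, PS20} argue that the random coefficients of a time series have no reason to be serially uncorrelated. They give them an MA(1) structure, show that least squares estimation is then inconsistent, and obtain its asymptotic behavior when $X_0$ has moments of order 2 or 4. They leave aside coefficients with infinite memory. Strict stationarity raises no difficulty in that case, thanks to Brandt \cite{Brandt86}, but moments do, as Tj{\o}stheim \cite{Tjostheim86} had already observed. In this paper we ask what remains of Kesten's theorem when the memory of the coefficients is arbitrary.

The extensions of Kesten's theorem that we know of rest on renewal theory and concern $p=1$. They cover coefficients driven by a finite Markov chain (de Saporta \cite{deSaporta05}, see also Alsmeyer and Behme \cite{AB26}), by a chain of Doeblin type (Roitershtein \cite{Roitershtein07}), by a Harris chain (Collamore \cite{Collamore09}), or by a finite-valued chain of infinite order having a Markov representation (Ghosh \textit{et al.} \cite{Ghosh10}). The multivariate result of Hay \textit{et al.} \cite{HRR11} deals with a different mechanism, in which the heavy tail comes from the noise. Without a regeneration structure, large deviations give the logarithm of the tail in the scalar case, see Glynn and Whitt \cite{GW94} and Nyrhinen \cite{Nyrhinen01}, and see Duffield and O'Connell \cite{DOC95} for the maximum of a random walk with long memory. Such estimates do not give regular variation, which is the property needed in extreme value theory. Recursions with dependent coefficients and no finite moment appear in Li and Wu \cite{LW26}, where they are driven by heavy-tailed AR(1) inputs.

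We work with the coefficients
\begin{equation}
\label{Coef}
A_t = \theta_t + \eta_t + D_1\, \eta_{t-1} + \hdots + D_q\, \eta_{t-q}
\end{equation}
where $q \geq 0$, the $D_j$ are fixed $p \times p$ matrices, $(\eta_t)$ is an i.i.d. noise with a density on $\dR^p$, and $(\theta_t)$ is a stationary sequence independent of it. The model of \cite{PS20} corresponds to $q=1$, a diagonal $D_1$ and a constant $\theta_t$. Every stationary Gaussian sequence whose spectral density is bounded away from zero is also of this form. Under moment conditions of all orders on the inputs, we show that a logarithmic tail estimate always upgrades to regular variation. It follows that the tail is regularly varying with index $\kappa$ whenever the limit \eqref{Lam} exists and changes sign. In the stable Gaussian case we obtain a positive index for every continuous spectral density, and a slowly varying tail for every unbounded one, always under the above lower bound on the density. Our conclusion is weaker than a pure power law, and it has to be: we exhibit Gaussian coefficients with summable correlations for which $x^{\kappa}\, \dP(\vert X_0 \vert > x)$ tends to zero faster than any power of $1/\ln x$.

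The proof uses no renewal theory. A value of size $x$ needs a time of order at least $\ln x$ to build up. During that time the noise $(\eta_t)$ supplies many fair coins, each of which multiplies the trajectory either by $1$ or by a fixed factor, and exchanging the faces of these coins compares the tail at neighboring levels. The extraction of the coins is a Bernoulli part decomposition, as in McDonald \cite{McDonald79}. The exchange argument is inspired by another theorem of Kesten \cite{Kesten63}, the ratio limit theorem for self-avoiding walks. Section \ref{SecRes} contains the hypotheses and the results, Section \ref{SecAppli} the examples, and Section \ref{SecPro} the proofs. A Jacobian computation and two Gaussian estimates are left to the Appendix.

\section{Influence of serial dependence on the tails}
\label{SecRes}

Let $\vert \cdot \vert$ be the Euclidean norm, $\Vert \cdot \Vert$ the operator norm and $(e_1, \hdots, e_p)$ the canonical basis. With $\Phi_t = (X_t, \hdots, X_{t-p+1})^{T}$, equation \eqref{RCAR} reads $\Phi_t = M_t\, \Phi_{t-1} + \veps_t\, e_1$, where $M_t$ has first row $A_t^{T}$ and ones on the subdiagonal. For $t' \leq t$, set
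\begin{equation*}
\Pi_{t,\, t'} = M_t \cdots M_{t'+1}, \hsp \Pi_n = \Pi_{n,\, 0} \hsp \text{and} \hsp G(t, t') = e_1^{T}\, \Pi_{t,\, t'}\, e_1,
\end{equation*}
an empty product being the identity. We use the following hypotheses.
\begin{enumerate}[label=(H$_\arabic*$)]
\item The sequences $(\theta_t)$, $(\eta_t)$ and $(\veps_t)$ are independent. The first one is strictly stationary. The other two are i.i.d. with finite moments of all orders, $\eta_0$ has a density on $\dR^p$, and $\veps_0$ is not a.s. constant.
\item For each $s > 0$ there is $C_s$ such that $\dE[\prod_{t \in \cT} (1 + \vert \theta_t \vert)^{s}] \leq C_s^{\, \vert \cT \vert}$ for all finite $\cT \subset \dZ$.
\item Almost surely, $\limsup_{n} n^{-1} \ln \Vert \Pi_{0,\, -n} \Vert < 0$.
\end{enumerate}
No smoothness or positivity is required of the density of $\eta_0$. Hypothesis (H$_2$) holds for every bounded sequence, whatever its dependence. When $(A_t)$ is ergodic and integrable, (H$_3$) means that the Lyapunov exponent $\gamma = \lim_n n^{-1}\, \dE[\ln \Vert \Pi_n \Vert]$ is negative. Under (H$_1$) and (H$_3$) the series
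\begin{equation}
\label{Causal}
X_t = \sum_{j=0}^{\infty} G(t, t-j)\, \veps_{t-j}
\end{equation}
converges a.s. and defines the stationary solution of \eqref{RCAR} that we study. We say that $\vert X_0 \vert$ is \textit{regularly varying with index} $\kappa \geq 0$ if it is unbounded and if, for all $a > 0$,
\begin{equation*}
\lim_{x\, \rightarrow\, +\infty} \frac{\dP(\vert X_0 \vert > a\, x)}{\dP(\vert X_0 \vert > x)} = a^{-\kappa}.
\end{equation*}
For $\kappa = 0$ the tail is called \textit{slowly varying}. Our first result is of Tauberian nature.

\begin{thm}
\label{ThmTaub}
Assume \textnormal{(H$_1$)}, \textnormal{(H$_2$)} and \textnormal{(H$_3$)}, and let $0 \leq \kappa < +\infty$. Then $\vert X_0 \vert$ is regularly varying with index $\kappa$ if and only if
\begin{equation}
\label{LogTail}
\lim_{x\, \rightarrow\, +\infty} \frac{\ln \dP(\vert X_0 \vert > x)}{\ln x} = -\kappa.
\end{equation}
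\end{thm}

It leads to the following form of Kesten's theorem.

\begin{thm}
\label{ThmKesten}
Assume \textnormal{(H$_1$)} and \textnormal{(H$_2$)}. Suppose that the limit \eqref{Lam} exists for all $s > 0$, and that it takes both a negative and a positive value. Then \textnormal{(H$_3$)} holds, $\Lambda$ has a unique zero $\kappa > 0$, and $\vert X_0 \vert$ is regularly varying with index $\kappa$. In particular $\dE[\vert X_0 \vert^s]$ is finite for $0 < s < \kappa$ and infinite for $s > \kappa$.
\end{thm}

The existence of $\Lambda$ is a mild requirement. It follows from the next one-sided condition, a weak relative of the hypermixing property of Chiyonobu and Kusuoka \cite{CK88}.
\begin{enumerate}[label=(D)]
\item For all $r > 1$ and $\delta > 0$ there is an integer $g \geq q$ such that, for all large $n$, all $J \geq 1$ and all measurable $\varphi \geq 0$,
\begin{equation*}
\dE\bigg[ \prod_{j=0}^{J-1} \varphi(\theta_{j(n+g)+1}, \hdots, \theta_{j(n+g)+n}) \bigg] \leq \de^{\delta n J}\, \big( \dE[\varphi(\theta_1, \hdots, \theta_n)^{r}] \big)^{J/r}.
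\end{equation*}
\end{enumerate}
By successive conditioning, (D) holds if, for some $g$, the law of $(\theta_1, \hdots, \theta_n)$ given $(\theta_t)_{t\, \leq\, -g}$ is at most $\de^{o(n)}$ times its unconditional law. This covers finitely dependent sequences and $\psi$-mixing sequences, as well as stationary Gibbs measures on a finite set with an absolutely summable interaction.

\begin{prop}
\label{PropLam}
Under \textnormal{(H$_1$)}, \textnormal{(H$_2$)} and \textnormal{(D)}, the limit $\Lambda(s)$ exists for all $s > 0$. It is positive for large $s$ if $\eta_{p,\, 0}$ is unbounded. It is negative for small $s$ if $(\theta_t)$ is finitely dependent and $\gamma < 0$.
\end{prop}

Thus Theorem \ref{ThmKesten} applies to the model of \cite{PS20}, and to its MA$(q)$ versions, as soon as (H$_1$) holds, $\eta_{p,\, 0}$ is unbounded and $\gamma < 0$. We now turn to Gaussian coefficients, for which the answer can be read on the spectrum.
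\begin{enumerate}[label=(G)]
\item The sequence $(A_t)$ is stationary Gaussian, with $\Cov(A_h, A_0) = \frac{1}{2\pi} \int_{-\pi}^{\pi} \de^{\di h \omega} f(\omega)\, \dd \omega$ and $f \geq 2\, \sigma^2 I_p$ a.e. for some $\sigma > 0$. The noise $(\veps_t)$ is independent of $(A_t)$ and is as in (H$_1$).
\end{enumerate}
Let $\lambda_n$ be the largest eigenvalue of the covariance matrix of $(A_1, \hdots, A_n)$.

\begin{thm}
\label{ThmGauss}
Assume \textnormal{(G)} and $\gamma < 0$. Then $X_0$ has a finite moment of some positive order if and only if $f$ is essentially bounded. Moreover:
\begin{enumerate}[label=\textnormal{(\roman*)}]
\item If $f$ is continuous on the circle, then $\Lambda$ exists and has a unique zero $\kappa > 0$, and $\vert X_0 \vert$ is regularly varying with index $\kappa$.
\item If $f$ is not essentially bounded, then the tail of $\vert X_0 \vert$ is slowly varying.
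\item If $\lambda_n / n^{2d}$ stays between two positive constants for some $0 < d < 1/2$, then there are $c, C > 0$ such that, for large $x$,
\begin{equation*}
\exp\big( -C\, (\ln x)^{1-2d} \big) \leq \dP(\vert X_0 \vert > x) \leq \exp\big( -c\, (\ln x)^{1-2d} \big).
\end{equation*}
\end{enumerate}
\end{thm}

Part (i) includes causal and invertible Gaussian ARMA coefficients with a nonsingular innovation covariance, and it needs no rate of decay of the correlations. Part (ii) needs no regularity of $f$, and the singularity may sit at any frequency.

\begin{rem}
\label{RemMat}
The companion form is not essential. Consider $\Phi_t = (\theta_t + \eta_t)\, \Phi_{t-1} + E_t$, where $\theta_t$ and $\eta_t$ are now square matrices, $\eta_0$ has a density on the space of matrices, and the vector noise $E_0$ is not carried by an affine hyperplane. With the other hypotheses unchanged, Theorems \ref{ThmTaub} and \ref{ThmKesten} hold for $\vert \Phi_0 \vert$. The two changes in the proofs are given at the end of Section \ref{SecProKesten}.
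\end{rem}

\section{Illustration and Perspectives}
\label{SecAppli}

Take a causal AR$(p)$ model with parameter $\theta$ and perturb it into $A_t = \theta + \tau\, \xi_t$, where the coordinates of $(\xi_t)$ are independent Gaussian FARIMA$(0,d,0)$ sequences with $0 < d < 1/2$. Then (G) holds and $\lambda_n$ is of order $n^{2d}$. For small $\tau > 0$ we have $\gamma < 0$, as one sees by using a norm for which the companion matrix of $\theta$ is a contraction. The process is therefore strictly stationary and ergodic. Yet, by Theorem \ref{ThmGauss}, it has no finite moment of positive order, however small $\tau$ may be. In particular the autocovariances through which \cite{PS20} express the limit of the least squares estimator do not exist. No condition on the marginal law of the coefficients can detect this, since i.i.d. coefficients with the same marginal law give any prescribed number of moments when $\tau$ is small.

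Our second example has short memory. It shows that the slowly varying factor allowed by Theorems \ref{ThmKesten} and \ref{ThmGauss}(i) is really there.

\begin{prop}
\label{PropEx}
Let $p=1$ and $A_t = \tau\, (1 + \xi_t)$, where $(\xi_t)$ is centered Gaussian with autocovariance $\Gamma(h) = (1 + \vert h \vert)^{-\beta}$ and $1 < \beta < 2$. Let $(\veps_t)$ be as in \textnormal{(G)}. There is $\tau > 0$ for which $\gamma < 0$ and $\vert X_0 \vert$ is regularly varying with index $2$, while for some $c > 0$ and all large $x$,
\begin{equation*}
\dP(\vert X_0 \vert > x) \leq x^{-2} \exp\big( -c\, (\ln x)^{2-\beta} \big).
\end{equation*}
In particular $\dE[X_0^{\, 2}] < +\infty$.
\end{prop}

So the critical moment can be finite, which is impossible under a pure power law. This also contrasts with the strict inequality on a spectral radius that describes second-order stationarity in App. B of \cite{PS20}.

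\begin{rem}
\label{RemFail}
The limit \eqref{LogTail} is not a consequence of (H$_1$)--(H$_3$). Let $p=1$ and $q=0$, let $\eta_0$ be uniform on $[0, 1/2]$ and $\veps_0$ uniform on $[1,2]$. Put $n_j = j!$ and draw $j \geq 2$ with probability proportional to $\de^{-n_j}$. Given $j$, let $(\theta_t)$ be periodic with a uniform phase, a period being made of $n_j$ twos followed by $2\, n_j$ zeros. The product of the $A_t$ over a period is at most $(5/8)^{n_j}$, so (H$_3$) holds and $0 \leq X_0 \leq 16\, n_j\, (5/2)^{n_j} \leq C\, \de^{n_j}$. On the other hand $X_0 > 2^{n_j}$ with conditional probability at least $1/(3\, n_j)$. The ratio in \eqref{LogTail} thus tends to $-\infty$ along $x = C\, \de^{n_j}$ and stays bounded along $x = 2^{n_j}$.
\end{rem}

Several questions remain open. Our results concern the marginal law of $\vert X_0 \vert$. We do not prove the joint regular variation of $(X_t)$, which would be the next step towards the limit law of the least squares estimator when $\kappa < 4$. We also do not know which rate of decay of Gaussian correlations restores a pure power law. Proposition \ref{PropEx} only shows that $h^{-\beta}$ with $\beta < 2$ is not enough. Finally, (H$_1$) requires all the $p$ coefficients to be random, and it would be useful to let some of them be constant.

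\section{Technical proofs}
\label{SecPro}

The letters $c$ and $C$ denote positive constants that may change from line to line, and
\begin{equation*}
F(u) = \dP(\vert X_0 \vert > \de^{u}).
\end{equation*}
We begin with two elementary facts. First, $\Vert M_t \Vert \leq 1 + \vert A_t \vert$ and, for a finite set $\cT$,
\begin{equation}
\label{Prod}
\prod_{t \in \cT} (1 + \vert A_t \vert) \leq \prod_{t \in \cT} (1 + \vert \theta_t \vert) \prod_{t \in \cT'} (1 + C\, \vert \eta_t \vert)^{q+1} \hsp \text{where} \hsp \cT' = \bigcup_{j=0}^{q} (\cT - j).
\end{equation}
Hence, under (H$_1$), the bound (H$_2$) passes from $(\theta_t)$ to $(A_t)$. Second, since $\veps_0$ is not constant, there is $c_0 > 0$ such that $\dP(\vert \veps_0 - a \vert > c_0) \geq c_0$ for all real $a$. Conditioning in \eqref{Causal} on everything but $\veps_{t'}$ gives, for all $t' \leq t$ and $x > 0$,
\begin{equation}
\label{Impulse}
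\dP(\vert X_0 \vert > x) = \dP(\vert X_t \vert > x) \geq c_0\, \dP(\vert G(t, t') \vert \geq x/c_0).
\end{equation}

\subsection{Proof of Theorem \ref{ThmTaub}}
\label{SecProTaub}

We prove a statement with a general speed $v$, which will also serve under long memory, where (H$_2$) is not available.

\begin{prop}
\label{PropRatio}
Assume \textnormal{(H$_1$)} and \textnormal{(H$_3$)}. Let $v$ be a positive function on $[1, +\infty)$ such that $v(u) \rightarrow +\infty$ and $v(u)/u$ is nonincreasing. Suppose the following.
\begin{enumerate}[label=\textnormal{(\alph*)}]
\item For each $b > 0$ there is $K_0$ such that, for every $K \geq K_0$ and all large $n$,
\begin{equation*}
\dP\bigg( \sum_{t=1}^{n} \ln(1 + \vert \theta_t \vert) \geq K n \bigg) \leq \de^{-b K v(n)}.
\end{equation*}
\item There is $C_0 > 0$ such that $F(u) \geq \de^{-C_0 v(u)}$ for large $u$, and $u^{-1} \ln F(u) \rightarrow -\kappa$.
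\end{enumerate}
Then $F(u+a)/F(u) \rightarrow \de^{-\kappa a}$ for every real $a$.
\end{prop}

\begin{proof}
Call a function of $u$ \textit{negligible} if it is $O(\de^{-(2 C_0 + 1) v(u)})$. Since $v(2u) \leq 2\, v(u)$, a negligible quantity is $o(F(2u))$. Since $v(u) \leq v(1)\, u$, there is $b_0$ such that $\de^{-b_0 u}$ is negligible.

\medskip
\noindent \textit{Step 1: the recent noise does not matter.} Let $m = p+q$. For $0 < \alpha < 1/m$, to be chosen below, set $J = \lfloor \alpha u \rfloor$ and $n = m J$. We have
\begin{equation*}
X_n = V + R \hsp \text{with} \hsp V = e_1^{T}\, \Pi_n\, \Phi_0 \hsp \text{and} \hsp R = \sum_{t=1}^{n} G(n, t)\, \veps_t.
\end{equation*}
Let $B$ be the event in (a) for $K = 1/(4 m \alpha)$, so that $K n = J/(4 \alpha) \leq u/4$. For large $u$ we have $v(n) \geq n\, v(u)/u \geq m \alpha\, v(u)/2$, whence $K v(n) \geq v(u)/8$. Taking $b = 8\, (2 C_0 + 1)$ in (a), we see that $\dP(B)$ is negligible if $\alpha$ is small enough. Outside $B$, \eqref{Prod} gives $\vert R \vert \leq \de^{u/4}\, Z$ with
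\begin{equation*}
Z = \bigg( \sum_{t=1}^{n} \vert \veps_t \vert \bigg) \prod_{t=1-q}^{n} (1 + C\, \vert \eta_t \vert)^{q+1}.
\end{equation*}
For $s = 8\, b_0$ we have $\dE[Z^{s}] \leq C^{\, n}$ with $C$ not depending on $\alpha$. Hence $\dP(Z > \de^{u/4}) \leq C^{\, n}\, \de^{-2 b_0 u}$, which is negligible for small $\alpha$. We now fix $\alpha$ so that $\dP(B)$ and $\dP(\vert R \vert > \de^{u/2})$ are negligible.

Cut $\{1, \hdots, n\}$ into $J$ consecutive blocks of length $m$. Put $\rho = \de^{1/\alpha} - 1$ and call a block \textit{tame} if $\vert \theta_t \vert \leq \rho$ throughout it. Any other block contributes more than $1/\alpha$ to the sum defining $B$. So, outside $B$, fewer than $J/4$ blocks fail to be tame.

\medskip
\noindent \textit{Step 2: extraction of fair coins.} Let $\cG$ be generated by $(\theta_t)$, by $(\veps_t)$, by the $\eta_t$ with $t \leq 0$, and by the $\eta_t$ with $t$ among the last $q$ times of a block. Then $\Phi_0$ is $\cG$-measurable, and the block products $P_j = \Pi_{jm,\, (j-1)m}$ are independent given $\cG$. Denote by $\nu_j$ the conditional law of $P_j$.

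Fix $\ell > 0$, and write $T \nu$ for the image of a measure $\nu$ under multiplication by $\de^{\ell}$. Let $\mu_j = \nu_j \wedge T^{-1} \nu_j$. Its mass is $1 - \Delta_j$, where $\Delta_j$ is the total variation distance between $\nu_j$ and $T \nu_j$. Both $\mu_j$ and $T \mu_j$ are dominated by $\nu_j$, so
\begin{equation*}
\nu_j = \tfrac{1}{2}\, (\mu_j + T \mu_j) + \mu_j'
\end{equation*}
for a nonnegative measure $\mu_j'$ of mass $\Delta_j$. On an extended space, take pairs $(I_j, Q_j)$, independent given $\cG$, with
\begin{equation*}
\dP(I_j = 1,\, Q_j \in \cdot \mid \cG) = \mu_j \hsp \text{and} \hsp \dP(I_j = 0,\, Q_j \in \cdot \mid \cG) = \mu_j'.
\end{equation*}
Take also i.i.d. fair coins $\chi_j \in \{0, 1\}$, independent of everything else. Given $\cG$, the matrices $\de^{\ell I_j \chi_j}\, Q_j$ are independent with laws $\nu_j$. Scalars commute with matrices, so $V$ has the same law as
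\begin{equation*}
V' = \exp\bigg( \ell \sum_{j=1}^{J} I_j\, \chi_j \bigg)\, e_1^{T}\, Q_J \cdots Q_1\, \Phi_0.
\end{equation*}

We claim that most of the $I_j$ equal $1$. The variable $\Delta_j$ is a function of $(\theta_t)$ and of the $\eta_t$ with $(j-1)m - q < t \leq jm$. Given $(\theta_t)$, the $\Delta_j$ with $j$ of a fixed parity are therefore independent. For a tame block, Lemma \ref{LemTV} gives $\dE[\Delta_j \mid (\theta_t)] \leq \Delta_{\rho}(\ell)$, where $\Delta_{\rho}(\ell) \rightarrow 0$ as $\ell \rightarrow 0$. Let $N = \lfloor J/2 \rfloor$ and $\Omega = \{ I_1 + \hdots + I_J \geq N \}$. Outside $B \cup \Omega$, more than $J/4$ tame blocks have $I_j = 0$, and at least $J/8$ of them have the same parity. A union bound yields
\begin{equation*}
\dP(\Omega^{c}) \leq \dP(B) + 2^{J}\, \Delta_{\rho}(\ell)^{J/8}.
\end{equation*}
Hence there is $0 < \ell_0 \leq 1/8$ such that $\dP(\Omega^{c})$ is negligible for each $0 < \ell \leq \ell_0$. We fix such an $\ell$, and we note that $\ell N \leq u/8$.

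On $\Omega$, let $S$ be the sum of the $\chi_j$ over the first $N$ indices with $I_j = 1$, and let $Y = \ln \vert V' \vert - \ell S$. Outside $\Omega$, let $S = \chi_1 + \hdots + \chi_N$ and $Y = -\infty$. Given $\cG$ and all the pairs $(I_j, Q_j)$, the variables $S$ and $Y$ depend on disjoint sets of coins. Thus $S$ is binomial with parameters $(N, 1/2)$ and is independent of $Y$. The function
\begin{equation*}
H(w) = \dP(Y + \ell S > w),
\end{equation*}
which also depends on $u$, differs from $\dP(\vert V \vert > \de^{w})$ by at most $\dP(\Omega^{c})$. By Step 1, and because negligible terms are $o(F(2u))$, we obtain
\begin{equation}
\label{Sandwich}
(1 - o(1))\, F(w + \ell) \leq H(w) \leq (1 + o(1))\, F(w - \ell)
\end{equation}
uniformly for $3u/4 \leq w \leq 3u/2$. In particular, by (b) and uniformly on the same range,
\begin{equation}
\label{LogH}
H(w) = \de^{-\kappa w + o(u)}.
\end{equation}

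\medskip
\noindent \textit{Step 3: the proportion of heads on the tail event.} Let $\pi_k = \dP(S = k)$ and
\begin{equation*}
h_k(w) = \pi_k\, \dP(Y > w - \ell k), \hsp \text{so that} \hsp H(w) = \sum_{k=0}^{N} h_k(w).
\end{equation*}
Let $(\widetilde{\pi}_k)$ be the binomial law with parameters $N$ and $r = \de^{\kappa \ell}/(1 + \de^{\kappa \ell})$. It is proportional to $(\pi_k\, \de^{\kappa \ell k})$, and it has a mode $k^{*}$ with $\widetilde{\pi}_{k^{*}} \geq 1/(N+1)$. Suppose that $w - u$ stays bounded. For $0 \leq k \leq N$, the point $w + \ell\, (k^{*} - k)$ lies in the range of \eqref{LogH}. Keeping only the term of index $k^{*}$ in the value of $H$ at that point, we get
\begin{equation*}
\pi_{k^{*}}\, \dP(Y > w - \ell k) \leq H(w + \ell\, (k^{*} - k)) = H(w)\, \de^{\kappa \ell (k - k^{*}) + o(u)}.
\end{equation*}
Consequently, uniformly in $k$,
\begin{equation*}
\frac{h_k(w)}{H(w)} \leq \frac{\widetilde{\pi}_k}{\widetilde{\pi}_{k^{*}}}\, \de^{o(u)} \leq \widetilde{\pi}_k\, \de^{o(u)}.
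\end{equation*}
Since $N/u \rightarrow \alpha/2 > 0$, Hoeffding's inequality shows that, for every $\delta > 0$,
\begin{equation}
\label{Conc}
\sum_{\vert k - r N \vert\, >\, \delta N} h_k(w) \leq 2\, \de^{-2 \delta^2 N + o(u)}\, H(w) = o(H(w)).
\end{equation}

\medskip
\noindent \textit{Step 4: turning one coin.} For $0 \leq k < N$ we have the identity
\begin{equation*}
h_{k+1}(w + \ell) = \frac{N-k}{k+1}\, h_k(w).
\end{equation*}
When $k/N$ is close to $r$, the factor is close to $(1-r)/r = \de^{-\kappa \ell}$. Apply \eqref{Conc} at $w$ and at $w + \ell$, and let $\delta \rightarrow 0$. This gives $H(w + \ell)/H(w) \rightarrow \de^{-\kappa \ell}$ whenever $w - u$ stays bounded.

Now let $a$ be real and $j = \lfloor a/\ell \rfloor$. By monotonicity and \eqref{Sandwich},
\begin{equation*}
\limsup_{u\, \rightarrow\, +\infty} \frac{F(u+a)}{F(u)} \leq \lim_{u\, \rightarrow\, +\infty} \frac{H(u + (j-1)\, \ell)}{H(u + \ell)} = \de^{-\kappa \ell (j-2)} \leq \de^{-\kappa (a - 3 \ell)}.
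\end{equation*}
As $\ell \leq \ell_0$ is arbitrary, the upper limit is at most $\de^{-\kappa a}$. The same bound with $-a$ in place of $a$, applied at $u + a$, gives the matching lower limit.
\end{proof}

We return to Theorem \ref{ThmTaub}. Regular variation implies \eqref{LogTail}, since a slowly varying function $L$ satisfies $\ln L(x) = o(\ln x)$. Conversely, assume \eqref{LogTail} and take $v(u) = u$. Then (b) holds with $C_0 = \kappa + 1$. By (H$_2$) with $s = 2b$, the probability in (a) is at most $C_{2b}^{\, n}\, \de^{-2 b K n}$, so (a) holds too. Proposition \ref{PropRatio} concludes. \qed

\subsection{Proof of Theorem \ref{ThmKesten}}
\label{SecProKesten}

The functions $\Lambda_n(s) = n^{-1} \ln \dE[\Vert \Pi_n \Vert^{s}]$ are convex and vanish at $0$. By (H$_2$) and \eqref{Prod}, they are bounded above on compact sets, uniformly in $n$. They are also uniformly bounded below on compact sets. Indeed,
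\begin{equation}
\label{Det}
\Vert \Pi_n \Vert^{p} \geq \vert \det \Pi_n \vert = \prod_{t=1}^{n} \vert A_{p,\, t} \vert,
\end{equation}
and there is $c > 0$ such that $\vert A_{p,\, t} \vert \geq c$ with probability at least $1/2$, given the whole sequence $\theta$ and the past of $\eta$. So $\Lambda$ is finite and convex, and $\Lambda(s)/s$ is nondecreasing. As it takes both signs, it has a unique zero $\kappa > 0$, with $\Lambda < 0$ on $(0, \kappa)$ and $\Lambda > 0$ on $(\kappa, +\infty)$.

For $0 < s < \kappa$, the moment $\dE[\Vert \Pi_n \Vert^{s}]$ decays geometrically. This gives (H$_3$) by the Borel--Cantelli lemma. It also gives $\dE[\vert X_0 \vert^{s}] < +\infty$, by applying to \eqref{Causal} Minkowski's inequality if $s \geq 1$ and subadditivity if $s < 1$. Thus $\limsup u^{-1} \ln F(u) \leq -\kappa$.

The lower bound relies on the usual change of measure, as in \cite{GW94, Nyrhinen01}. Choose $s > \kappa$ at which $\Lambda$ is differentiable, and let $y = \Lambda'(s) > 0$ and $0 < \delta < y/2$. Under the probability with density proportional to $\Vert \Pi_n \Vert^{s}$, the normalized cumulant generating function of $\ln \Vert \Pi_n \Vert$ converges near $0$ to $\Lambda(s + \cdot) - \Lambda(s)$. By Chernoff's bound, the event $\{ \vert n^{-1} \ln \Vert \Pi_n \Vert - y \vert \leq \delta \}$ then has probability tending to $1$. Going back to $\dP$ and using $\Lambda(s) > 0$, we get for large $n$
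\begin{equation}
\label{Tilt}
\dP\big( \Vert \Pi_n \Vert \geq \de^{(y - \delta) n} \big) \geq \tfrac{1}{2}\, \de^{n \Lambda_n(s) - s (y + \delta) n} \geq \de^{-s (y + \delta) n}.
\end{equation}

We now pass from $\Pi_n$ to $G$. Let $(x_t)$ solve the recursion without noise, starting from a unit vector $(x_0, \hdots, x_{1-p})$. For $t \geq p$ we have $x_t = \sum_{j=1}^{p} G(t, j)\, z_j$, where $z_j = \sum_{k=j}^{p} A_{k,\, j}\, x_{j-k}$ satisfies $\vert z_j \vert \leq \vert A_j \vert$. Therefore, for $n \geq 2p$,
\begin{equation*}
\Vert \Pi_n \Vert \leq \sum_{t=n-p+1}^{n}\, \sum_{j=1}^{p} \vert G(t, j) \vert\, \vert A_j \vert.
\end{equation*}
Since $A_0$ has all moments, $\dP(\vert A_j \vert > \de^{\delta n})$ decays faster than any exponential. So, for large $n$, one of these $p^2$ pairs $(t, j)$ satisfies
\begin{equation*}
\dP\big( \vert G(t, j) \vert \geq p^{-2}\, \de^{(y - 2 \delta) n} \big) \geq \frac{1}{2 p^2}\, \de^{-s (y + \delta) n}.
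\end{equation*}
By \eqref{Impulse} and the monotonicity of $F$, it follows that $\liminf u^{-1} \ln F(u) \geq -s\, (y + \delta)/(y - 2 \delta)$. Let $\delta \rightarrow 0$, and then let $s$ decrease to $\kappa$ along points of differentiability. We obtain \eqref{LogTail}, and Theorem \ref{ThmTaub} applies. \qed

\medskip

In the setting of Remark \ref{RemMat}, two things change. In Proposition \ref{PropRatio} we take $m=1$ and $V = \Pi_n\, \Phi_0$, and Lemma \ref{LemTV} reduces to the continuity of translations and dilations in $L^1$. For the lower bound, compactness of the sphere gives $c_0 > 0$ such that $\dP(\vert z^{T} E_0 - a \vert > c_0) \geq c_0$ for all unit vectors $z$ and real $a$. Hence $\dP(\vert \Phi_n \vert > x) \geq c_0\, \dP(\Vert \Pi_n \Vert \geq x/c_0)$, and \eqref{Tilt} can be used directly.

\subsection{Proof of Proposition \ref{PropLam}}
\label{SecProLam}

Fix $s > 0$, $r > 1$ and $\delta > 0$, and let $g$ and $n$ be as in (D). For $N \geq n+g$, put $J = \lfloor N/(n+g) \rfloor$ and $P_j = \Pi_{j(n+g)+n,\, j(n+g)}$ for $0 \leq j < J$. The set $\cT$ of times in $\{1, \hdots, N\}$ not used by these products has at most $J g + n + g$ elements, and
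\begin{equation}
\label{Blocks}
\Vert \Pi_N \Vert \leq \prod_{j=0}^{J-1} \Vert P_j \Vert\, \prod_{t \in \cT} (1 + \vert A_t \vert).
\end{equation}
Since $g \geq q$, the $P_j$ are independent given $(\theta_t)$. We apply H\"older's inequality, then (D) with $\varphi = \dE[\Vert \Pi_n \Vert^{r s} \mid \theta_1, \hdots, \theta_n]$, and then Jensen's inequality. This gives
\begin{equation*}
\dE[\Vert \Pi_N \Vert^{s}] \leq C^{\, \vert \cT \vert}\, \bigg( \dE\bigg[ \prod_{j=0}^{J-1} \Vert P_j \Vert^{r s} \bigg] \bigg)^{1/r} \leq C^{\, \vert \cT \vert}\, \de^{\delta n J}\, \big( \dE[\Vert \Pi_n \Vert^{r^2 s}] \big)^{J/r^2},
\end{equation*}
where $C$ does not depend on $N$, $n$ or $g$. Let $N \rightarrow +\infty$, then $n \rightarrow +\infty$, and then $\delta \rightarrow 0$. We find
\begin{equation*}
\limsup_{N\, \rightarrow\, +\infty} \Lambda_N(s) \leq r^{-2}\, \liminf_{n\, \rightarrow\, +\infty} \Lambda_n(r^2 s).
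\end{equation*}
We saw in Section \ref{SecProKesten} that the convex functions $\Lambda_n$ are uniformly bounded on compact sets. They are thus equicontinuous at $s$, and letting $r \rightarrow 1$ proves that the limit exists.

If $\eta_{p,\, 0}$ is unbounded, then $c = \inf_{a} \dP(\vert \eta_{p,\, 0} + a \vert \geq 2)$ is positive. By \eqref{Det} and successive conditioning, $\dE[\Vert \Pi_n \Vert^{s}] \geq (c\, 2^{s/p})^{n}$, so $\Lambda(s) > 0$ for large $s$.

If $(\theta_t)$ is finitely dependent, fix $g$ so large that the $P_j$ are independent. For $s \leq 1/2$, Jensen's inequality gives $\dE[\prod_{t \in \cT} (1 + \vert A_t \vert)^{2s}] \leq \de^{2 C s \vert \cT \vert}$ with $C$ not depending on $s$. The Cauchy--Schwarz inequality in \eqref{Blocks} then leads to
\begin{equation*}
(n+g)\, \frac{\Lambda(s)}{s} \leq \frac{1}{2 s} \ln \dE[\Vert \Pi_n \Vert^{2s}] + C g.
\end{equation*}
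As $s \rightarrow 0$, the right-hand side tends to $\dE[\ln \Vert \Pi_n \Vert] + C g$. If $\gamma < 0$, this is negative for large $n$. \qed

\subsection{Proof of Theorem \ref{ThmGauss}}
\label{SecProGauss}

Only the law of $(A_t)$ matters. We may thus write $A_t = \theta_t + \eta_t$, where $(\eta_t)$ is i.i.d. $\cN(0, \sigma^2 I_p)$ and $(\theta_t)$ is an independent Gaussian sequence with spectral density $f_0 = f - \sigma^2 I_p$. Note that $f_0 \geq f/2 \geq \sigma^2 I_p$. So (H$_1$) holds with $q=0$. A Gaussian sequence with a spectral density is ergodic, hence $\gamma < 0$ implies (H$_3$).

It is classical that $\lambda_n$ increases to the essential supremum of $\Vert f \Vert$. Moreover $\lambda_n = o(n)$, because $\lambda_n \leq M + n \int_{\{ \Vert f \Vert > M \}} \Vert f \Vert$ for every $M$. We shall use Gaussian concentration (Thm. 5.5 of \cite{BLM13}) in the following form. If $\Psi$ is an $L$-Lipschitz function of $(A_1, \hdots, A_n)$, or of $(\theta_1, \hdots, \theta_n)$, then for all $s > 0$,
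\begin{equation}
\label{GaussConc}
\dE[\de^{s \Psi}] \leq \exp\big( s\, \dE[\Psi] + s^2 L^2 \lambda_n/2 \big).
\end{equation}

\medskip
\noindent \textit{Bounded spectrum.} The function $\sum_{t \in \cT} \ln(1 + \vert \theta_t \vert)$ is $\vert \cT \vert^{1/2}$-Lipschitz. If $f$ is essentially bounded, \eqref{GaussConc} therefore gives (H$_2$). In addition, Lemma \ref{LemUp} shows that $\dE[\Vert \Pi_n \Vert^{s}]$ decays geometrically for small $s > 0$, and then $\dE[\vert X_0 \vert^{s}] < +\infty$.

Suppose that $f$ is continuous, and let us check (D). This part does not use $\gamma < 0$. Given $\delta' > 0$, Fej\'er's theorem provides a trigonometric polynomial, of some degree $g$, which is uniformly within $\delta' \sigma^2$ of $f_0$. Let $\Sigma$ be the joint covariance matrix of the $J$ blocks appearing in (D), and let $\Sigma_0$ be its block diagonal part. The matrix built in the same way from the polynomial is block diagonal, so $\Vert \Sigma - \Sigma_0 \Vert \leq 2\, \delta' \sigma^2$. Since $\Sigma_0 \geq \sigma^2 I$, the eigenvalues $\nu_i$ of $\Sigma_0^{-1/2}\, \Sigma\, \Sigma_0^{-1/2}$ lie in $[1 - 2 \delta', 1 + 2 \delta']$.

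Consider the density of the joint law of the blocks with respect to the product of their laws. In suitable coordinates $(x_i)$, which are i.i.d. standard normal under the product law, it equals
\begin{equation*}
\prod_{i=1}^{p n J} \nu_i^{-1/2}\, \de^{(1 - 1/\nu_i)\, x_i^2/2} \leq \prod_{i=1}^{p n J} (1 - 2 \delta')^{-1/2}\, \de^{\delta' x_i^2}.
\end{equation*}
With $r' = r/(r-1)$, its $L^{r'}$ norm is at most $[(1 - 2 \delta')^{-1/2}\, (1 - 2 r' \delta')^{-1/(2 r')}]^{p n J}$. This is below $\de^{\delta n J}$ for small $\delta'$, and H\"older's inequality yields (D). By Proposition \ref{PropLam}, $\Lambda$ exists and is positive for large $s$. We have just seen that it is negative for small $s$, so Theorem \ref{ThmKesten} proves (i).

\medskip
\noindent \textit{Unbounded spectrum.} Now $\lambda_n \rightarrow +\infty$. Let $v(u) = u/\lambda_{\lceil u \rceil}$, so that $v(u) \rightarrow +\infty$ and $v(u)/u$ decreases to $0$. By \eqref{GaussConc}, for $K > C$,
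\begin{equation*}
\dP\bigg( \sum_{t=1}^{n} \ln(1 + \vert \theta_t \vert) \geq K n \bigg) \leq \exp\big( -(K - C)^2\, v(n)/2 \big),
\end{equation*}
which gives condition (a) of Proposition \ref{PropRatio}. Lemma \ref{LemLow} with $n = \lceil u \rceil$, together with \eqref{Impulse}, gives for large $u$
\begin{equation}
\label{LowF}
F(u) \geq \de^{-C_0 v(u)}.
\end{equation}
Since $v(u) = o(u)$, condition (b) holds with $\kappa = 0$. This proves (ii), and \eqref{LowF} also rules out every moment of positive order.

\medskip
\noindent \textit{Proof of} (iii). The lower bound is \eqref{LowF}. For the upper bound, let $\delta$ be as in Lemma \ref{LemUp}. Optimizing over $s$ in Markov's inequality, we get for large $u$ and all $n \geq 1$
\begin{equation*}
\dP\big( \Vert \Pi_{0,\, -n} \Vert > \de^{u/2 - \delta n} \big) \leq \exp\bigg( -\frac{c\, (u+n)^2}{n^{1+2d}} \bigg) \leq \exp\big( -c\, (u+n)^{1-2d} \big).
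\end{equation*}
The sum of these bounds over $n$ is at most $\exp(-c\, u^{1-2d})$, with a smaller $c$. If none of these events occurs, then $\vert X_0 \vert \leq \de^{u/2} \sum_{n \geq 0} \de^{-\delta n}\, \vert \veps_{-n} \vert$. This last quantity exceeds $\de^{u}$ with probability at most $C\, \de^{-u/2}$. \qed

\subsection{Proof of Proposition \ref{PropEx}}
\label{SecProEx}

The sequence $(\Gamma(h))_{h \geq 0}$ is summable and strictly convex. Two summations by parts write the spectral density as a positive combination of Fej\'er kernels, the first of which is constant. It is therefore continuous and at least $\Gamma(0) - 2\, \Gamma(1) + \Gamma(2) > 0$. So (G) holds, and $\Lambda$ exists by Section \ref{SecProGauss}. Since $\Lambda(2) - 2 \ln \tau$ does not depend on $\tau$, we can choose $\tau$ so that $\Lambda(2) = 0$. Let $Z_n = \dE[(A_1 \cdots A_n)^2]$.

Consider the complete graph with two vertices for each time $1, \hdots, n+n'$, and give an edge between times $t$ and $t'$ the weight $\Gamma(t - t')$. Multiply by $z \in [0,1]$ the weights of the edges with $t' \leq n < t$. For a set $U$ of vertices, let $W_z(U)$ be the sum, over all partial matchings of $U$, of the product of the weights of their edges. If $U_0$ is the whole vertex set, Wick's formula gives
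\begin{equation*}
Z_{n+n'} = \tau^{2(n+n')}\, W_1(U_0) \hsp \text{and} \hsp Z_n\, Z_{n'} = \tau^{2(n+n')}\, W_0(U_0).
\end{equation*}
The quantity $W_z(U)$ increases with $U$. Splitting according to the partner of a vertex $x \in U$, as in Heilmann and Lieb \cite{HL72}, we get $W_z(U) \leq B\, W_z(U \setminus \{ x \})$ with $B = 1 + 2 \sum_{h \in \dZ} \Gamma(h)$. An edge $\{ x, x' \}$ between times $t' \leq n < t$ contributes $\Gamma(t - t')\, W_z(U_0 \setminus \{ x, x' \})$ to the derivative of $W_z(U_0)$ in $z$, and this is at least $B^{-2}\, \Gamma(t - t')\, W_z(U_0)$. Integrating over $z$,
\begin{equation*}
\ln Z_{n+n'} - \ln Z_n - \ln Z_{n'} \geq B^{-2} \sum_{t'=1}^{n}\, \sum_{t=n+1}^{n+n'} \Gamma(t - t').
\end{equation*}
In particular $\ln Z_n$ is superadditive, so $\ln Z_n \leq n\, \Lambda(2) = 0$ by Fekete's lemma. Taking $n' = n$, we deduce that
\begin{equation*}
2 \ln Z_n \leq \ln Z_{2n} - B^{-2}\, n^2\, (2n)^{-\beta} \leq -c\, n^{2-\beta}.
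\end{equation*}
By Jensen's inequality, $\gamma = \dE[\ln \vert A_0 \vert] \leq \frac{1}{2} \ln Z_1 < 0$. Theorem \ref{ThmGauss}(i) thus applies, with $\kappa = 2$.

Finally, split the series \eqref{Causal} after its first $n$ terms. The first part has a third absolute moment at most $C^{\, n}$. The second part has $L^2$ norm at most $C \sum_{j \geq n} Z_j^{1/2} \leq C \exp(-c\, n^{2-\beta})$, so that $\dE[X_0^{\, 2}]$ is finite. Take $n = \lfloor c' \ln x \rfloor$, with $c' > 0$ so small that $C^{\, n} \leq x^{1/2}$. Markov's inequality gives
\begin{equation*}
\dP(\vert X_0 \vert > x) \leq 8\, x^{-5/2} + C\, x^{-2} \exp\big( -c\, (\ln x)^{2-\beta} \big),
\end{equation*}
and the result follows after decreasing $c$. \qed

\appendix
\section{Dilation of a block product}
\label{SecAppTV}

Recall that $m = p+q$. For $b = (b_1, \hdots, b_m) \in (\dR^p)^m$, let $P(b)$ be the matrix $\Pi_m$ obtained when $(\theta_1, \hdots, \theta_m) = b$. Let $W = (\eta_{1-q}, \hdots, \eta_0, \eta_{p+1}, \hdots, \eta_m)$, which is empty if $q=0$. Define $\Delta_{\rho}(\ell)$ as the supremum, over $\max_t \vert b_t \vert \leq \rho$, of the total variation distance between the laws of $(W, P(b))$ and $(W, \de^{\ell} P(b))$. For each $b$, this distance is the expectation of the distance between the two conditional laws given $W$.

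\begin{lem}
\label{LemTV}
If $\eta_0$ has a density then, for every $\rho > 0$, $\Delta_{\rho}(\ell) \rightarrow 0$ as $\ell \rightarrow 0$.
\end{lem}

\begin{proof}
Put $D_0 = I_p$. For $1 \leq t \leq p$, the chain rule reads $\nabla_{\eta_t} = \sum_{j=0}^{q} D_j^{T}\, \nabla_{A_{t+j}}$. The Jacobian determinant of the $p^2$ entries of $\Pi_m$ with respect to $(\eta_1, \hdots, \eta_p)$ is therefore a polynomial $\cJ(A_1, \hdots, A_m)$. We first show that it is not identically zero.

Let $z > 1$, set $y_t = z^{t^2}$ for $t \geq 0$ and $y_t = 1$ for $t < 0$, and consider the point $A_t = (y_t/y_{t-p})\, e_p$. At this point the recursion acts separately on each residue class modulo $p$, and on each class its solutions are the multiples of $(y_t)$. Index the rows and columns of $\Pi_m$ by the residues of the corresponding times, and let $E_{i,\, j}$ be the matrix units. A variation of $A_{k,\, t}$ transfers the solution from the class of $t-k$ to the class of $t$, so
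\begin{equation*}
\frac{\partial \Pi_m}{\partial A_{k,\, t}} = y_{t^{*}}\, \frac{y_{t-k}}{y_t}\, E_{t,\, t-k},
\end{equation*}
where $t^{*}$ is the element of $\{ m-p+1, \hdots, m \}$ congruent to $t$.

Suppose that $\cJ$ vanishes at this point. Then there is a nonzero linear form $\phi$ such that the vectors $w_t = \nabla_{A_t}\, \phi(\Pi_m)$ satisfy
\begin{equation}
\label{Adjoint}
w_t + D_1^{T}\, w_{t+1} + \hdots + D_q^{T}\, w_{t+q} = 0 \hsp \text{for } 1 \leq t \leq p.
\end{equation}
The $E_{t,\, t-k}$ with $1 \leq t, k \leq p$ are all the matrix units, so the $w_t$ are not all zero. When $t$ is replaced by $t+p$, the ratio $y_{t-k}/y_t$ is multiplied by $z^{-2kp}$ if $t \geq k$, and by $z^{(k-t)^2 - 2kp}$ if $1 \leq t < k$. Both factors are at most $z^{-p}$, so $\vert w_{t+p} \vert \leq z^{-p}\, \vert w_t \vert$. Hence an index $t$ maximizing $z^{t/2}\, \vert w_t \vert$ over $\{1, \hdots, m\}$ satisfies $t \leq p$ and $w_t \neq 0$. For this $t$, \eqref{Adjoint} gives
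\begin{equation*}
\vert w_t \vert \leq \vert w_t \vert \sum_{j=1}^{q} \Vert D_j \Vert\, z^{-j/2},
\end{equation*}
which is impossible for large $z$. So $\cJ$ is a nonzero polynomial.

Now let $\Psi_{b,\, \ell}$ be the map $(W, \eta_1, \hdots, \eta_p) \mapsto (W, \de^{\ell} P(b))$. It acts between spaces of the same dimension and is jointly smooth in its argument and in $(b, \ell)$. Its Jacobian is $\de^{\ell p^2} \cJ(A_1, \hdots, A_m)$. For fixed $b$, the vector $(A_1, \hdots, A_m)$ is a surjective affine function of the argument, so the Jacobian vanishes only on a closed null set.

Fix $(b^{*}, \ell^{*})$. Each point outside the corresponding null set has a ball around it on which $\Psi_{b,\, \ell}$ is a diffeomorphism onto its image, with Jacobian bounded away from zero, for all $(b, \ell)$ near $(b^{*}, \ell^{*})$. Let $h$ be continuous with compact support in such a ball. By the change of variables formula and dominated convergence, the image of the measure with density $h$ is continuous in total variation at $(b^{*}, \ell^{*})$. Finite sums of such functions are dense in $L^1$, and taking images does not increase total variation. It follows that the law of $(W, \de^{\ell} P(b))$ is continuous in $(b, \ell)$ for the total variation distance. It is then uniformly continuous on compact sets, which proves the lemma.
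\end{proof}

\section{Two Gaussian estimates}
\label{SecAppGauss}

We assume (G) and we keep the decomposition $A_t = \theta_t + \eta_t$ of Section \ref{SecProGauss}.

\begin{lem}
\label{LemUp}
If $\gamma < 0$, there are $\delta, C > 0$ such that, for all $n \geq 1$ and $s > 0$,
\begin{equation*}
\dE[\Vert \Pi_n \Vert^{s}] \leq \exp\big( s\, (C - 2 \delta n) + C s^2 n \lambda_n \big).
\end{equation*}
\end{lem}

\begin{proof}
Choose $k$ with $\dE[\ln \Vert \Pi_k \Vert] < 0$, and write $\ln \Vert \Pi_k \Vert = g(A_1, \hdots, A_k)$. The function $g$ is upper semicontinuous and $g(a) \leq \sqrt{k}\, \vert a \vert$. For $M \geq \sqrt{k}$, the function $g_M(a) = \sup_{a'} \{ g(a') - M\, \vert a - a' \vert \}$ is finite and $M$-Lipschitz, and it decreases to $g$ as $M \rightarrow +\infty$. By monotone convergence, we can fix $M$ such that $\dE[g_M(A_1, \hdots, A_k)] < 0$.

Now $\ln \Vert \Pi_n \Vert$ is at most the sum of $g_M$ over $\lfloor n/k \rfloor$ consecutive blocks, plus the sum of $\vert A_t \vert$ over the remaining times. This bound is a $C \sqrt{n}$-Lipschitz function of $(A_1, \hdots, A_n)$, and its mean is at most $C - 2 \delta n$ for some $\delta > 0$. We conclude by \eqref{GaussConc}.
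\end{proof}

\begin{lem}
\label{LemLow}
There is $C > 0$ such that $\dP(\vert G(n, 0) \vert \geq \de^{2n}) \geq \exp(-C n/\lambda_n)$ for large $n$.
\end{lem}

\begin{proof}
Let $K$ be a large constant, to be fixed at the end.

\medskip
\noindent \textit{Step 1: one Gaussian variable makes many coefficients large.} Let $\mu_k$ be the spectral measure of $(\theta_{k,\, t})$. Cut the circle into $\lceil 2 \pi n \rceil$ equal arcs $I$, whose length lies between $1/(2n)$ and $1/n$. For a unit vector $(x_1, \hdots, x_n) \in (\dR^p)^n$, put $\widehat{x}(\omega) = \sum_t x_t\, \de^{\di t \omega}$. As in Gallagher's proof of the large sieve \cite{Gallagher67}, and by Parseval's identity,
\begin{equation*}
\sum_{I} \max_{I} \vert \widehat{x} \vert^2 \leq 2 n \int_{-\pi}^{\pi} \vert \widehat{x} \vert^2 + 2 \int_{-\pi}^{\pi} \vert \widehat{x} \vert\, \vert \widehat{x}^{\, \prime} \vert \leq 8 \pi n.
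\end{equation*}
Since $f \leq 2 f_0$, the variance of $\sum_t x_t^{T} A_t$ is at most $2 \sum_k \int \vert \widehat{x} \vert^2\, \dd \mu_k$. Hence there are a coordinate $k$ and an arc $I$ with $\mu_k(I) \geq \lambda_n/(16 \pi p n)$.

Let $U$ be the value on $I$ of the random spectral measure of $(\theta_{k,\, t} - \dE[\theta_{k,\, 0}])$. Then $\dE[\vert U \vert^2] = \mu_k(I)$ and, for $1 \leq t \leq n$,
\begin{equation*}
\big\vert \dE[\theta_{k,\, t}\, \overline{U}] \big\vert = \bigg\vert \int_{I} \de^{\di t \omega}\, \mu_k(\dd \omega) \bigg\vert \geq \cos(1/2)\, \mu_k(I) \geq \frac{\mu_k(I)}{\sqrt{2}}.
\end{equation*}
Either the real or the imaginary part of $U$ thus has a covariance of modulus at least $\mu_k(I)/2$ with $\theta_{k,\, t}$, for at least $n/2$ values of $t$. Normalize it into a standard normal variable $\zeta$, which is jointly Gaussian with $(\theta_t)$. For those $t$,
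\begin{equation*}
\vert \Cov(\theta_{k,\, t}, \zeta) \vert \geq \varrho_n \hsp \text{where} \hsp \varrho_n = \bigg( \frac{\lambda_n}{64 \pi p n} \bigg)^{1/2}.
\end{equation*}
Given a value $\zeta \geq 2K/\varrho_n$, each of these $\theta_{k,\, t}$ is Gaussian, with a mean of modulus at least $2K - \vert \dE[\theta_0] \vert$ and a variance at most that of $\theta_{k,\, 0}$. For large $K$, it has modulus at least $K$ with conditional probability at least $3/4$. By Markov's inequality, at least half of them do so with conditional probability at least $1/2$. Let $\Omega_n$ be the event that $\vert \theta_{k,\, t} \vert \geq K$ for at least $n/4$ times $t \in \{1, \hdots, n\}$. Since $n/\lambda_n \rightarrow +\infty$, we obtain for large $n$
\begin{equation}
\label{Many}
\dP(\Omega_n) \geq \tfrac{1}{2}\, \dP(\zeta \geq 2K/\varrho_n) \geq \exp(-C K^2 n/\lambda_n).
\end{equation}

\medskip
\noindent \textit{Step 2: a large coefficient of a polynomial.} Fix $(\theta_t)$ in $\Omega_n$, and let $G_0$ be the function $G$ computed with $\eta = 0$. On the index set $\{ t-p, \hdots, t \}$, the lower triangular matrix $(G_0(i, j))$ has a unit diagonal. By the recursion, its inverse has the entries $-\theta_{i-j,\, i}$ below the diagonal. So $\theta_{k,\, t}$ is a fixed polynomial of degree at most $p$ in the $G_0(i, j)$ with $t-p \leq j < i \leq t$. If $\vert \theta_{k,\, t} \vert \geq K$ and $K$ is large, one of these has modulus at least $c\, K^{1/p} \geq 1$, where $c$ depends only on $p$.

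For large $n$, we can select at least $n/(10 p)$ such times $t \geq p$ that are more than $p$ apart. They provide at least $n/(10 p)$ disjoint intervals $[t_i', t_i] \subset [0, n]$ with $\vert G_0(t_i, t_i') \vert \geq c\, K^{1/p}$.

Now $G(n, 0)$ is a sum over the increasing paths from $0$ to $n$ with steps of length at most $p$. Each path contributes the product of the weights of its steps, a step from $t-j$ to $t$ having weight $A_{j,\, t}$. Thus $G(n, 0)$ is a polynomial in the $p n$ variables $\eta_{j,\, t}$, of degree at most one in each. Let $\cT = \{1, \hdots, n\} \setminus \bigcup_i\, (t_i', t_i]$. The paths containing the step from $t-1$ to $t$ for every $t \in \cT$ consist of these steps and of an arbitrary path from $t_i'$ to $t_i$ for each $i$. The coefficient of the monomial $\prod_{t \in \cT} \eta_{1,\, t}$ is therefore
\begin{equation*}
a^{*} = \prod_{i} G_0(t_i, t_i'), \hsp \text{and} \hsp \vert a^{*} \vert \geq (c\, K^{1/p})^{n/(10 p)}.
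\end{equation*}

\medskip
\noindent \textit{Step 3: cancellations are unlikely.} Let $\eta$ be $\cN(0, \sigma^2)$. When $\max(\vert a \vert, \vert b \vert) = 1$, we have $\dP(\vert a + b\, \eta \vert \leq x) \leq C x$ for all $x > 0$, uniformly in $(a, b)$. Hence there is $C_1$, depending only on $\sigma$, such that for all $(a, b) \neq (0,0)$,
\begin{equation*}
\dE\bigg[ \ln^{+} \frac{\max(\vert a \vert, \vert b \vert)}{\vert a + b\, \eta \vert} \bigg] \leq C_1.
\end{equation*}
Let $Q$ be a polynomial in $N$ independent copies of $\eta$, of degree at most one in each, and let $a \neq 0$ be one of its coefficients. Then $\dE[\ln^{+}(\vert a \vert/\vert Q \vert)] \leq C_1 N$. To see this by induction, write $Q = Q_0 + \eta\, Q_1$ with respect to one variable, note that $a$ is a coefficient of some $Q_i$, and use
\begin{equation*}
\ln^{+} \frac{\vert a \vert}{\vert Q \vert} \leq \ln^{+} \frac{\vert a \vert}{\vert Q_i \vert} + \ln^{+} \frac{\vert Q_i \vert}{\vert Q \vert}.
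\end{equation*}
We apply this to $G(n, 0)$ and $a^{*}$. By Markov's inequality, given $(\theta_t)$ in $\Omega_n$, we have with probability at least $1/2$
\begin{equation*}
\vert G(n, 0) \vert \geq \de^{-2 C_1 p n}\, (c\, K^{1/p})^{n/(10 p)}.
\end{equation*}
Fix $K$ so large that the right-hand side is at least $\de^{2n}$. The lemma now follows from \eqref{Many}.
\end{proof}

\end{document}
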